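# Monotonic Analysis with Values in Cones

Claude

*Autonomous unpublished manuscript*

We study increasing and co-radiant (ICR) mappings with values in a finite dimensional proper cone, where suprema need not exist. An ICR mapping given on a subset of an ordered cone, with values in an order interval $[u,Ru]$, is shown to agree with an everywhere defined ICR mapping up to the factor $\exp(O(\sqrt{\log R}))$. The order of this exponent is optimal for a typical cone in every dimension $n\ge3$. For the cone of positive semidefinite $d\times d$ matrices the optimal factor is of order $(\log R)^{2(d-1)}$, and for a semialgebraic cone it is bounded if and only if the cone is polyhedral. We also show that John's ellipsoid has no increasing substitute with bounded distortion: for symmetric convex bodies in $\mathbb R^d$ with aspect ratio at most $R$, the best distortion is of order $(\log R)^{d-1}$. The constants in these orders of growth depend only on the dimension.

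Keywords: Monotonic analysis, ICR mappings, Extension of increasing mappings, Normal sets, Increasing selections, John ellipsoid

2020 Mathematics Subject Classification: 26B25, 47H07, 52A20, 06F20

## 1. Introduction

A large part of convex analysis rests on one operation, the pointwise supremum. *Abstract Convexity* [18] keeps this operation and varies the elementary functions to which it is applied. Its branch dealing with increasing functions, *Monotonic Analysis*, was developed first on $\mathbb R^n_+$ and then on general cones. In [6], Dutta, Martínez-Legaz and Rubinov proved that, on any cone whose order is compatible with dilations, the *increasing and co-radiant* (ICR) functions are the suprema of multiples of certain elementary functions $c(\cdot,y)$. As in McShane's theorem on Lipschitz functions [16], this representation extends an ICR function from a subset to the whole cone. The domain is thus almost arbitrary, but the values are numbers.

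ICR mappings whose values also lie in a cone are the order preserving subhomogeneous maps of nonlinear Perron–Frobenius theory [1, 14]. For them the supremum is usually unavailable. For instance, two symmetric matrices have a least upper bound only if they are comparable [12]. It is natural to ask how much of the scalar theory survives.

In this paper we give a quantitative answer. Let $K\subset\mathbb R^n$ be a closed, convex, pointed and solid cone. Let $\kappa_K(R)$ be the best factor up to which a partially defined ICR mapping, with values in an order interval $[u,Ru]$, $u\in\operatorname{int}K$, agrees with an everywhere defined one. A constant mapping gives $\kappa_K(R)\le R$. We prove the following estimates as $R\to\infty$.

(a) For every $K$ one has $\log\kappa_K(R)\lesssim\sqrt{\log R}$. For $n\geq 3$, the reverse inequality holds for a typical $K$ in the sense of Baire category.

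(b) If $K$ is the cone of real positive semidefinite $d\times d$ matrices, then $\kappa_K(R)\asymp(\log R)^{2(d-1)}$.

(c) If $K$ is semialgebraic, then either $K$ is polyhedral and $\kappa_K$ is bounded, or $\kappa_K(R)\gtrsim(\log R)^2$.

The upper bounds hold for all the ordered cones considered in [6]. The lower bounds already hold for finitely many data on the cones $\mathbb R^N_+$. Behind (a) is an increasing and positively homogeneous substitute for the supremum. Behind (b) is a result on convex bodies:

(d) Suppose that to each symmetric convex body $B\subset\mathbb R^d$ with aspect ratio at most $R$ one assigns a centred ellipsoid $E(B)$, so that $B\subseteq E(B)\subseteq\kappa B$ and inclusions are preserved. The best possible $\kappa$ is of order $(\log R)^{d-1}$.

If inclusions need not be preserved, John's theorem [11] gives $\kappa=\sqrt d$. Extremal ellipsoids serve as a replacement for the supremum of matrices in [2]. Haettel [9] used them to show that the positive definite matrices, with Thompson's metric, form a coarsely injective space. That approach yields mappings which satisfy the required inequalities up to a constant, whereas ours satisfy them exactly. Along a single increasing sequence of bodies, streaming algorithms achieve distortion $O(\sqrt{d\log R})$ [15]. By (d), the answer for the whole ordered family of bodies is different. An accumulation of errors caused by thin ellipses also underlies the counterexample of [17] on matrix weights. Continuous extension to the boundary of a cone [5] and extension of linear operators [3] are related but different problems. We know of no earlier nontrivial estimate for $\kappa_K(R)$ on nonpolyhedral cones.

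Section 2 contains the definitions and the easy polyhedral case. Increasing ellipsoids are constructed in Section 3, and the substitute for the supremum in Section 4. Section 5 proves the lower bound in (d). The lower bounds in (a)–(c) are obtained in Section 6.

We use the following conventions. The notation $X\lesssim Y$ means that $X\le\gamma Y$ for a constant $\gamma$ depending only on the dimensions involved, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The Euclidean unit ball is $\mathbb B$, matrices carry the operator norm, and $h_B$ is the support function of $B$. Families of sets are ordered by inclusion, and $\sup\emptyset=0$. Ellipsoids are centred at the origin. The *matrix* of the ellipsoid $Q^{1/2}\mathbb B$ is the positive definite matrix $Q$. Inclusion of ellipsoids then corresponds to the order given by the cone $\mathbb S^d_+$ of positive semidefinite matrices.

## 2. Preliminaries: ICR mappings and the extension constant

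Throughout, $C\neq\{0\}$ is a nonempty subset of a vector space, stable under multiplication by positive numbers. It carries an order relation $\le$ with the properties required in [6]:

**Assumption 2.1.** For all $x,y\in C$:

1) if $x\le y$ and $\lambda>0$, then $\lambda x\le\lambda y$;
2) $\lambda x\le x$ for $0<\lambda\le1$;
3) if $\lambda_ky\le x$ and $\lambda_k\to1$, then $y\le x$;
4) if $0\in C$, then $0\le x$.

Put
$$c(x,y):=\sup\{\lambda\in(0,1]:\lambda y\le x\}.$$
By [6, Proposition 3.1], $c(x,x)=1$, the function $c(\cdot,y)$ is increasing, and $c(\lambda x,y)\ge\lambda c(x,y)$ for $0<\lambda\le1$.

The values will lie in a *proper* cone $K\subset\mathbb R^n$, that is, a closed, convex, pointed cone with nonempty interior. We write $a\preceq a'$ if $a'-a\in K$, and $[a,a']$ for the corresponding order interval. A mapping $F:C\to K$ is *ICR* if it is increasing and $\lambda F(x)\preceq F(\lambda x)$ for $0<\lambda\le1$. As in [6, Theorem 3.3], this is equivalent to
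$$c(x,y)F(y)\preceq F(x)\tag{1}$$
for all $x,y\in C$. Accordingly, a mapping defined on a nonempty set $S\subseteq C$ is called *ICR on $S$* if it satisfies (1) for all $x,y\in S$.

**Definition 2.2.** For $R\ge1$, the *extension constant* $\kappa_K(R)$ is the infimum of the numbers $\kappa$ with the following property. For every $C$, every $S\subseteq C$, every $u\in\operatorname{int}K$ and every $f:S\to[u,Ru]$ that is ICR on $S$, there is an ICR mapping $F:C\to K$ such that
$$f(x)\preceq F(x)\preceq\kappa f(x)\qquad(x\in S).$$

The function $\kappa_K$ is nondecreasing, and $1\le\kappa_K(R)\le R$.

**Example 2.3.** For $K=\mathbb R_+$, the function $F(x)=\sup_{y\in S}c(x,y)f(y)$ is an exact extension. Working coordinatewise, we get $\kappa_K\equiv1$ for $K=\mathbb R^n_+$.

**Proposition 2.4.** *If $K$ is generated by $N$ nonzero vectors $v_1,\dots,v_N$, then $\kappa_K\le N$.*

**Proof.** For $a\in K$ let $t_i(a):=\max\{t\ge0:tv_i\preceq a\}$. These functions are increasing and positively homogeneous. In any representation $a=\sum_i\lambda_iv_i$ with $\lambda_i\geq0$ we have $\lambda_i\le t_i(a)$. Hence $a\preceq\sum_it_i(a)v_i\preceq Na$. Extend each $t_i\circ f$ to an ICR function $f_i$ as in Example 2.3, and take $F=\sum_if_iv_i$. □

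Let $b(A)$ denote the centroid of a nonempty compact convex set $A$, taken in its affine hull. The next lemma shows that the centroid is a greatest element up to a constant.

**Lemma 2.5.** *If $A\subset K$ is compact and convex, then $a\preceq(n+1)b(A)$ for all $a\in A$.*

**Proof.** By Minkowski's centroid inequality (see [8]), the point $b(A)+\frac1n(b(A)-a)$ belongs to $A$, and hence to $K$. □

The centroid does not increase with $A$. The next two sections correct this defect.

## 3. Triangular frames and increasing ellipsoids

Let $\mathcal B_n$ be the family of origin-symmetric convex bodies in $\mathbb R^n$. Let $\mathcal B_n(R)$ consist of those with *aspect ratio* at most $R$, meaning that $\lambda\mathbb B\subseteq B\subseteq R\lambda\mathbb B$ for some $\lambda>0$. For $B\in\mathcal B_n$ put
$$v(B):=\Big(\frac{\operatorname{vol}B}{\operatorname{vol}\mathbb B}\Big)^{1/n},\qquad p_k(B):=\max\{x_k:x\in B,\ x_1=\dots=x_{k-1}=0\},$$
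and $P(B):=\operatorname{diag}(p_1(B),\dots,p_n(B))$. The functions $v$ and $p_k$ are increasing, positively homogeneous, and equal to $1$ at $\mathbb B$.

A positive definite matrix has a unique factorization $LDL^T$, with $D$ diagonal and $L$ lower triangular with unit diagonal. Let $L(B)$ be the factor $L$ of
$$\Sigma(B):=\frac1{\operatorname{vol}B}\int_Bxx^T\,dx.$$

We call $(B,B')$ a *step* if $B\subseteq B'\subseteq2B$. For a step we write
$$\Delta:=\log\frac{v(B')}{v(B)}\in[0,1).$$

**Remark 3.1.** If $B\subseteq B'$ belong to $\mathcal B_n(R)$, then so do the bodies $(1-t)B+tB'$, $0\le t\le1$. A fine subdivision of $[0,1]$ joins $B$ to $B'$ by steps. Hence a mapping on $\mathcal B_n(R)$ is increasing as soon as it is increasing on steps.

**Lemma 3.2.** *There is $\gamma=\gamma(n)\ge1$ such that, for every $B\in\mathcal B_n$ and every step $(B,B')$,*
$$\gamma^{-1}B\subseteq L(B)P(B)\mathbb B\subseteq\gamma B,\tag{2}$$
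$$\|P(B)^{-1}L(B)^{-1}L(B')P(B)-I\|\le\gamma\Delta.\tag{3}$$

**Proof.** Let $g$ be lower triangular with positive diagonal part $g_0$. Then $P(gB)=g_0P(B)$ and $L(gB)=gL(B)g_0^{-1}$. So (2) and (3) are unchanged when $B,B'$ are replaced by $gB,gB'$. Every ellipsoid is the image of $\mathbb B$ under such a matrix. By John's theorem we may therefore assume that $\mathbb B\subseteq B\subseteq\sqrt n\,\mathbb B$.

Now $1\le p_k(B)\le\sqrt n$. Moreover, $\Sigma(B)$ and $\Sigma(B')$ lie in a compact convex set of positive definite matrices that depends only on $n$. On this set the factor $L$ is a Lipschitz function of the matrix, and $L$ and $L^{-1}$ are bounded. This gives (2). Since $\|xx^T\|\le4n$ on $B'$,
$$\|\Sigma(B')-\Sigma(B)\|\le8n\,\frac{\operatorname{vol}(B'\setminus B)}{\operatorname{vol}B'}\le8n^2\Delta,$$
and (3) follows. □

We next make the error in (3) as small as we wish. We use the classical device of conjugating a triangular matrix by $\operatorname{diag}(1,M,M^2,\dots)$; compare [10, Lemma 5.6.10].

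**Proposition 3.3.** *Let $R\ge1$, $\theta,\eta\in(0,1]$ and $M:=n\gamma R^\theta/\eta$. There is a mapping $T$ from $\mathcal B_n(R)$ to the invertible matrices with the following properties.*

(i) *$T(\lambda B)=\lambda^{1-\theta}T(B)$ for $\lambda>0$.*

(ii) *If $\mathbb B\subseteq B\subseteq R\mathbb B$, then $\gamma^{-1}R^{-\theta}B\subseteq T(B)\mathbb B\subseteq\gamma M^{n-1}B$.*

(iii) *For each step in $\mathcal B_n(R)$ one has $T(B')=T(B)UG$, where $\|U-I\|\le\eta\Delta$ and $G=(P(B)^{-1}P(B'))^{1-\theta}$. In particular, $G$ is diagonal with diagonal entries at least $1$.*

**Proof.** Put
$$Z(B):=\operatorname{diag}(1,M,\dots,M^{n-1})P(B)^{-\theta},\qquad T(B):=L(B)P(B)Z(B).$$
Property (i) is clear. In the situation of (ii), the diagonal entries of $Z(B)$ lie in $[R^{-\theta},M^{n-1}]$, so (ii) follows from (2).

The factorization in (iii) holds with
$$U=Z(B)^{-1}\big[P(B)^{-1}L(B)^{-1}L(B')P(B)\big]Z(B).$$
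The matrix in brackets is lower triangular with unit diagonal. Conjugation multiplies its entry $(l,k)$, $l>k$, by
$$M^{k-l}\big(p_l(B)/p_k(B)\big)^\theta\le R^\theta/M.$$
By (3), every entry of $U-I$ has modulus at most $\eta\Delta/n$. This proves (iii). □

The remaining error is absorbed by a small power of the volume.

**Theorem 3.4.** *Let $R\ge3$. There is an increasing, positively homogeneous mapping $E$ from $\mathcal B_n(R)$ to the ellipsoids such that*
$$B\subseteq E(B)\subseteq\kappa B\quad(B\in\mathcal B_n(R)),\qquad\text{where }\kappa\lesssim(\log R)^{n-1}.$$

**Proof.** Apply Proposition 3.3 with $\theta=1/\log R$ and $\eta=\theta/2$. Then $R^\theta=e$ and $M=2en\gamma\log R$. The mapping
$$E(B):=e\gamma\,v(B)^\theta\,T(B)\mathbb B$$
is positively homogeneous. If $\mathbb B\subseteq B\subseteq R\mathbb B$, then $1\le v(B)^\theta\le e$, so (ii) gives $B\subseteq E(B)\subseteq e^2\gamma^2M^{n-1}B$. By homogeneity these inclusions hold on all of $\mathcal B_n(R)$.

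Since $1-s\ge e^{-2s}$ for $0\le s\le\frac12$, for each step we have
$$UG\mathbb B\supseteq U\mathbb B\supseteq(1-\eta\Delta)\mathbb B\supseteq e^{-\theta\Delta}\mathbb B.$$
As $v(B')^\theta=e^{\theta\Delta}v(B)^\theta$, it follows that $E(B')\supseteq E(B)$. Remark 3.1 completes the proof. □

## 4. The supremal approach for cone-valued mappings

For a general cone we combine the frames $T(B)$ with an average of centroids over a long range of scales.

**Proposition 4.1.** *Let $K\subset\mathbb R^n$ be a proper cone and $R\ge3$. There is an increasing, positively homogeneous mapping $\sigma_R:\mathcal B_n(R)\to K$ such that $\sigma_R(B)\in K\cap B$ and*
$$a\preceq\exp\big(\beta_0\sqrt{\log R}\big)\,\sigma_R(B)\qquad(a\in K\cap B),$$
*where $\beta_0$ depends only on $n$.*

**Proof.** For an invertible matrix $g$ let $z(g):=b(K\cap g\mathbb B)$. The mapping $z$ is continuous and positively homogeneous. By Lemma 2.5,
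$$g\mathbb B\subseteq g'\mathbb B\implies z(g)\preceq(n+1)z(g').\tag{4}$$
If $\|V-I\|\le s\le\frac12$, then $(1-s)\mathbb B\subseteq V\mathbb B\subseteq(1+s)\mathbb B$. The integral $\int_Ax\,dx$ increases with $A\subset K$. Estimating this integral and the volume separately, we get
$$z(gV)\succeq\frac{(1-s)^{n+1}}{(1+s)^n}\,z(g)\succeq e^{-5ns}z(g).\tag{5}$$

Set
$$\theta:=(\log R)^{-1/2},\qquad r:=\frac{2n(n+1)}\theta,\qquad\eta:=\frac{\theta e^{-r}}{10n}.$$
For $t\in\mathbb R^n$ let $H_t:=\operatorname{diag}(e^{t_1},\dots,e^{t_n})$, and define
$$\bar z(g):=r^{-n}\int_{[0,r]^n}z(gH_t)\,dt.$$

We claim that for every diagonal matrix $G$ with diagonal entries at least $1$,
$$\bar z(gG)\succeq(\det G)^{-(n+1)/r}\,\bar z(g).\tag{6}$$
It suffices to change one diagonal entry, say the $k$th, and to test against a linear functional $\varphi$ that is nonnegative on $K$. Let $\zeta(\tau)$ be the integral of $\varphi(z(gH_t))$ with $t_k=\tau$ fixed and the other coordinates ranging over $[0,r]$. By (4), $0\le\zeta(\tau)\le(n+1)\zeta(\tau')$ whenever $\tau\le\tau'$. Hence $W(\tau):=\int_\tau^{\tau+r}\zeta$ satisfies
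$$W'(\tau)\ge-\zeta(\tau)\ge-\frac{n+1}r\,W(\tau).$$
Thus $W(\tau)\ge e^{-(n+1)\tau/r}W(0)$ for $\tau\ge0$, which proves (6).

Next, $gUH_t=gH_t(H_t^{-1}UH_t)$, and $\|H_t^{-1}UH_t-I\|\le e^r\|U-I\|$ for $t\in[0,r]^n$. So (5) gives
$$\bar z(gU)\succeq e^{-5ns}\,\bar z(g)\qquad\text{if }e^r\|U-I\|\le s\le\tfrac12.\tag{7}$$

Take $T$ and $M$ from Proposition 3.3, and put
$$w(B):=v(B)^{\theta/2}\big(\det P(B)\big)^{\theta/(2n)},\qquad\tilde\sigma(B):=w(B)\,\bar z(T(B)).$$
The mapping $\tilde\sigma$ is positively homogeneous of degree $\theta+(1-\theta)=1$. For a step, apply (6), and then (7) with $s=\theta\Delta/(10n)$. Since $(n+1)/r=\theta/(2n)$ and $\det G\le\det P(B')/\det P(B)$, we obtain
$$\bar z(T(B'))\succeq(\det G)^{-\theta/(2n)}e^{-\theta\Delta/2}\,\bar z(T(B))\succeq\frac{w(B)}{w(B')}\,\bar z(T(B)).$$
By Remark 3.1, $\tilde\sigma$ is increasing.

To estimate its size, we may assume that $\mathbb B\subseteq B\subseteq R\mathbb B$. Then $1\le w(B)\le R^\theta$, and for $t\in[0,r]^n$,
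$$\gamma^{-1}R^{-\theta}B\subseteq T(B)H_t\mathbb B\subseteq e^r\gamma M^{n-1}B.$$
The second inclusion shows that $\tilde\sigma(B)\in\Lambda(K\cap B)$, where $\Lambda:=R^\theta e^r\gamma M^{n-1}$. The first one and Lemma 2.5 show that $a\preceq(n+1)\gamma R^\theta\tilde\sigma(B)$ for all $a\in K\cap B$.

Take $\sigma_R:=\tilde\sigma/\Lambda$. The result follows because each of $\theta\log R$, $r$ and $\log M$ is $\lesssim\sqrt{\log R}$. □

We now remove the dependence of the construction on $R$. As in [6], a set $A\subseteq K$ is *normal* if it contains $[0,a]$ for every $a\in A$. For a nonempty bounded set $Y\subset K$, the smallest closed convex normal set containing $Y$ is the compact set
$$N(Y):=K\cap(\overline{\operatorname{conv}}\,Y-K).$$

**Definition 4.2.** Fix $u\in\operatorname{int}K$. The *eccentricity* of $Y$ is
$$\rho(Y):=\inf\{\mu/\lambda:\ \lambda,\mu>0,\ \lambda u\in N(Y)\subseteq[0,\mu u]\}\in[1,+\infty].$$
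We write $\rho(a)$ for $\rho(\{a\})$.

For $K=\mathbb S^d_+$ and $u=I$, $\rho(a)$ is the condition number of $a$. The following theorem provides our substitute for the supremum.

**Theorem 4.3.** *Let $K\subset\mathbb R^n$ be a proper cone and $u\in\operatorname{int}K$. There is a mapping $\sigma$ from the nonempty bounded subsets of $K$ to $K$ such that:*

(i) *if $\lambda>0$ and $\lambda Y\subseteq N(Y')$, then $\lambda\sigma(Y)\preceq\sigma(Y')$;*

(ii) *$\sigma(Y)\in N(Y)$, so that $\sigma(Y)$ lies below every upper bound of $Y$;*

(iii) *if $\rho(Y)<+\infty$, then $a\preceq\exp\big(\beta\sqrt{1+\log\rho(Y)}\big)\,\sigma(Y)$ for all $a\in Y$.*

*The constant $\beta$ depends only on $n$.*

**Proof.** By John's theorem, choose coordinates in which $\mathbb B\subseteq[-u,u]\subseteq\sqrt n\,\mathbb B$. If $N(Y)$ has empty interior, put $\sigma(Y):=0$. Otherwise $B:=N(Y)-N(Y)$ belongs to $\mathcal B_n$, and $K\cap B=N(Y)$ by normality.

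Let $\iota(B)$ be the inradius of $B$, and let $R_j:=\exp(2j^2)$. The body $B_j:=B\cap R_j\iota(B)\mathbb B$ belongs to $\mathcal B_n(R_j)$. It depends on $B$ in an increasing and positively homogeneous way. Define
$$\sigma(Y):=\sum_{j\ge1}2^{-j}\sigma_{R_j}(B_j).$$
Properties (i) and (ii) follow from Proposition 4.1.

Since $[0,u]-[0,u]=[-u,u]$, we have $B_j=B$ as soon as $R_j>\sqrt n\,\rho(Y)$. The least such $j$ is $\lesssim\sqrt{1+\log\rho(Y)}$. For this $j$, every $a\in Y$ satisfies $a\preceq2^j\exp(\sqrt2\,\beta_0j)\,\sigma(Y)$. This proves (iii). □

Applying $\sigma$ to the elementary mappings $c(\cdot,y)f(y)$, we obtain a cone-valued counterpart of [6, Theorem 3.5]. It also covers data that satisfy (1) only up to a constant $\alpha$.

**Theorem 4.4.** *Let $K,u,\sigma,\beta$ be as in Theorem 4.3, and let $\alpha\ge1$. Let $f:S\to\operatorname{int}K$ satisfy $c(x,y)f(y)\preceq\alpha f(x)$ for all $x,y\in S$. Assume that the set*
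$$Y(x):=\{c(x,y)f(y):y\in S\}$$
*is bounded for every $x\in C$. Then $F(x):=\sigma(Y(x))$ is an ICR mapping on $C$, and*
$$\exp\Big(-\beta\sqrt{1+\log\big(\alpha\rho(f(x))\big)}\Big)f(x)\preceq F(x)\preceq\alpha f(x)\qquad(x\in S).$$
*In particular,*
$$\kappa_K(R)\le\exp\big(\beta\sqrt{1+\log R}\big).\tag{8}$$

**Proof.** If $x\le x'$, then $Y(x)\subseteq N(Y(x'))$. If $0<\lambda\le1$, then $\lambda Y(x)\subseteq N(Y(\lambda x))$. So $F$ is ICR by Theorem 4.3(i).

For $x\in S$ we have $f(x)\in Y(x)\subseteq[0,\alpha f(x)]$, and hence $\rho(Y(x))\le\alpha\rho(f(x))$. The two estimates now follow from Theorem 4.3(ii) and (iii).

If $f$ is ICR on $S$ with values in $[u,Ru]$, then the sets $Y(x)$ are bounded, $\rho(f(x))\le R$, and we can take $\alpha=1$. A constant multiple of $F$ gives (8). □

For matrices the bound is much better.

**Proposition 4.5.** *For $K=\mathbb S^d_+$ and $R\ge3$, one has $\kappa_K(R)\lesssim(\log R)^{2(d-1)}$.*

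**Proof.** After a congruence we may assume that $u=I$. Let $B(x)$ be the closed convex hull of $\mathbb B$ and the sets $(c(x,y)f(y))^{1/2}\mathbb B$, $y\in S$. Then $B(x)\in\mathcal B_d(R)$, the mapping $B(\cdot)$ is increasing, and $\sqrt\lambda\,B(x)\subseteq B(\lambda x)$ for $0<\lambda\le1$. Moreover, $B(x)=f(x)^{1/2}\mathbb B$ for $x\in S$.

Let $F(x)$ be the matrix of $E(B(x))$, with $E$ and $\kappa$ as in Theorem 3.4. Then $F$ is ICR and $f\preceq F\preceq\kappa^2f$ on $S$. □

These results have a metric consequence. Thompson's metric on $\operatorname{int}K$ is
$$d_T(a,a'):=\min\{t\ge0:e^{-t}a\preceq a'\preceq e^ta\}.$$

**Corollary 4.6.** *Let $S$ be a nonempty subset of a metric space $X$. Let $f:S\to(\operatorname{int}K,d_T)$ be nonexpansive, with image of diameter at most $D$, where $D\ge1$. Then there is a nonexpansive mapping $F:X\to\operatorname{int}K$ with $d_T(F(x),f(x))\lesssim\sqrt D$ on $S$. For $K=\mathbb S^d_+$ this bound can be replaced by $(d-1)\log D$ plus a constant depending only on $d$.*

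**Proof.** Embed $X$ in $C=\mathbb R^X_+$, ordered pointwise, by $x\mapsto\exp(-\operatorname{dist}(x,\cdot))$. On the image one has $c(x,y)=\exp(-\operatorname{dist}(x,y))$, so (1) is nonexpansiveness. The values of $f$ lie in an interval $[u,e^{2D}u]$. Take an extension with factor $\kappa=2\kappa_K(e^{2D})$ and divide it by $\sqrt\kappa$. By (1), its values on $X$ are interior points. Its distance to $f$ on $S$ is at most $\frac12\log\kappa$. □

## 5. The lower bound for increasing ellipsoids

In this section we show that Theorem 3.4 is optimal, even without homogeneity. For a positive definite matrix $Q=L\operatorname{diag}(q_1,\dots,q_d)L^T$, with $L$ lower triangular with unit diagonal, we write $q_k(Q):=q_k$ and $\xi_k(Q):=L_{k+1,k}$.

**Lemma 5.1.** *Let $Q\preceq Q'$ be positive definite, and let $1\le k<d$. Then $q_k(Q)\le q_k(Q')$, $q_{k+1}(Q)\le q_{k+1}(Q')$, and*
$$\big(\xi_k(Q')-\xi_k(Q)\big)^2\le\Big(\frac1{q_k(Q)}-\frac1{q_k(Q')}\Big)\big(q_{k+1}(Q')-q_{k+1}(Q)\big).$$

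**Proof.** In the inequality $y^TQy\le y^TQ'y$, set $y_{k+2}=\dots=y_d=0$ and minimize both sides over $y_1,\dots,y_{k-1}$. With primes referring to $Q'$, we get
$$q_k(y_k+\xi_ky_{k+1})^2+q_{k+1}y_{k+1}^2\le q'_k(y_k+\xi'_ky_{k+1})^2+q'_{k+1}y_{k+1}^2.$$
The choices $y_{k+1}=0$ and $y_k=-\xi'_ky_{k+1}$ give the first two assertions. The difference of the two forms has determinant
$$(q_k'-q_k)(q'_{k+1}-q_{k+1})-q_kq'_k(\xi'_k-\xi_k)^2,$$
which must be nonnegative. □

Thus an ellipsoid that contains two differently sheared copies of another one must have both a larger $q_k$ and a larger $q_{k+1}$. We shall force this to happen on a grid of scales.

**Theorem 5.2.** *Let $d\ge2$ and $R\ge3$. Let $E$ be an increasing mapping from $\{B\in\mathcal B_d:\mathbb B\subseteq B\subseteq R\mathbb B\}$ to the ellipsoids, with $B\subseteq E(B)\subseteq\kappa B$ for all such $B$. Then $\kappa\gtrsim(\log R)^{d-1}$.*

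**Proof.** Let $m$ be the largest integer with $2^{6dm}\le R$. We may assume that $m$ is large in terms of $d$ and that $\kappa\le m^d$. After a dilation, $E$ is defined on all symmetric bodies between $2^{-3dm}\mathbb B$ and $2^{3dm}\mathbb B$. For large $m$, every body to which $E$ is applied below lies in this range.

*Step 1: averaging over shears.* The matrix $Q(B)$ of $E(B)$ increases with $B$ and satisfies
$$h_B(y)^2\le y^TQ(B)y\le\kappa^2h_B(y)^2\qquad(y\in\mathbb R^d).\tag{9}$$
Replace $Q(B)$ by $\lim_{\lambda\downarrow1}Q(\lambda B)$. Both properties are preserved. In addition, $g\mapsto y^TQ(gB)y$ is now upper semicontinuous, because for each $\lambda>1$ we have $g'B\subseteq\lambda gB$ when $g'$ is near $g$. In particular, $g\mapsto Q(gB)$ is measurable.

We use a standard averaging over an almost invariant set. Let $\Omega$ be the set of lower triangular matrices with unit diagonal whose entries below the diagonal lie in $[0,1]$, with Lebesgue measure. The mapping
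$$\bar Q(B):=\int_\Omega g^{-1}Q(gB)g^{-T}\,dg$$
is increasing. The integrand satisfies (9), and hence so does $\bar Q(B)$.

Let $e_1,\dots,e_d$ be the standard basis, and let $V=I+t\,e_{k+1}e_k^T$ with $0<t\le2^{-m}$. Right multiplication by $V$ preserves the measure. So $V^{-1}\bar Q(VB)V^{-T}$ is the integral of the same integrand over $\Omega V$. A matrix in $\Omega\setminus\Omega V$ has an entry smaller than $t$ below the diagonal in column $k$, so this set has measure at most $d\,2^{-m}$. By (9) it follows that
$$V\bar Q(B)V^T\preceq(1+\delta)\bar Q(VB),\qquad\delta:=d\,2^{-m}\kappa^2.\tag{10}$$
Since $\kappa\le m^d$ and $m$ is large, $(1+\delta)^{dm}\le2$.

*Step 2: an inequality on a grid.* For $1\le k<d$ let
$$\Pi_k:=2^k\{x\in[-1,1]^d:|x_{k+1}|+\tfrac12|x_k|\le1\}.$$
Then $2^{k-1}[-1,1]^d\subseteq\Pi_k\subseteq2^k[-1,1]^d$, so $\Pi_k$ increases with $k$. For $j\in\{0,\dots,m\}^d$ put
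$$|j|:=j_1+\dots+j_d,\qquad\lambda_k(j):=2^{j_k-2km},\qquad D_j:=\operatorname{diag}(\lambda_1(j),\dots,\lambda_d(j)),$$
and define
$$a_k(j):=(1+\delta)^{|j|}\frac{q_k(\bar Q(D_j\Pi_k))}{\lambda_k(j)^2},\qquad b_k(j):=(1+\delta)^{|j|}\frac{q_{k+1}(\bar Q(D_j\Pi_k))}{\lambda_{k+1}(j)^2}.$$
We claim that, whenever $j_k,j_{k+1}<m$,
$$\Big(\frac1{a_k(j)}-\frac1{a_k(j+e_{k+1})}\Big)\big(b_k(j+e_k)-b_k(j)\big)\ge\frac1{64},\tag{11}$$
and that both factors are positive.

To see this, let
$$B:=D_j\Pi_k,\qquad B_1:=D_{j+e_k}\Pi_k,\qquad B_2:=D_{j+e_{k+1}}\Pi_k.$$
Take $V$ as in Step 1 with $t:=\lambda_{k+1}(j)/(4\lambda_k(j))\le2^{-m}$, so that $D_j^{-1}VD_j=I+\frac14e_{k+1}e_k^T$. Consider the hexagon given by $|x|\le1$ and $|y|+\frac12|x|\le1$. If $(x,y)$ belongs to it and $y'\in\{y,\,y+\frac14x\}$, then $|y'|\le1-\frac14|x|$. So both $(x/2,y')$ and $(x,y'/2)$ belong to it. This shows that
$$B\cup VB\subseteq B_1\cap B_2.$$

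By monotonicity and (10), the matrix $Q':=(1+\delta)\bar Q(B_1\cap B_2)$ dominates both $\bar Q(B)$ and $V\bar Q(B)V^T$. These two matrices have the same $q_k$ and $q_{k+1}$, and their values of $\xi_k$ differ by $t$. One of these values is at distance at least $t/2$ from $\xi_k(Q')$. By Lemma 5.1,
$$\frac{t^2}4\le\Big(\frac1{q_k(\bar Q(B))}-\frac1{q_k(Q')}\Big)\big(q_{k+1}(Q')-q_{k+1}(\bar Q(B))\big),$$
with nonnegative factors. We also have
$$q_k(Q')\le(1+\delta)q_k(\bar Q(B_2)),\qquad q_{k+1}(Q')\le(1+\delta)q_{k+1}(\bar Q(B_1)).$$
Substituting these bounds gives (11), since $\lambda_k(j+e_{k+1})=\lambda_k(j)$ and $\lambda_{k+1}(j+e_k)=\lambda_{k+1}(j)$.

*Step 3: summation.* Write $a_k(i,l)$ and $b_k(i,l)$ for the values at $j=(m,\dots,m,i,l,0,\dots,0)$, where $i$ is in position $k$. For $0\le i,l<m$ let
$$X_{il}:=\frac1{a_k(i,l)}-\frac1{a_k(i,l+1)}.$$
By (11) and the inequality between the harmonic and arithmetic means,
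$$b_k(m,l)\ge\sum_{i<m}\frac1{64X_{il}}\ge\frac{m^2}{64\sum_{i<m}X_{il}}.$$
Take reciprocals and sum over $l$. The sum telescopes, and we get
$$\sum_{l<m}\frac1{b_k(m,l)}\le\frac{64}{m^2}\sum_{i<m}\frac1{a_k(i,0)}.\tag{12}$$
For $k\le d-2$, the inclusion $\Pi_k\subseteq\Pi_{k+1}$ gives $a_{k+1}(l,0)\ge b_k(m,l)$. Hence the inequalities (12) combine to
$$\sum_{l<m}\frac1{b_{d-1}(m,l)}\le\Big(\frac{64}{m^2}\Big)^{d-1}\sum_{i<m}\frac1{a_1(i,0)}.$$
Every positive definite $Q$ satisfies $q_1(Q)=Q_{11}$ and $q_d(Q)\le Q_{dd}$. So (9) yields $a_1\ge4$ and $b_{d-1}\le2\cdot4^{d-1}\kappa^2$. We conclude that $\kappa\ge(m/16)^{d-1}$. □

**Corollary 5.3.** *Let $d\ge2$ and $\kappa\ge1$. There is no increasing mapping $E$ from $\mathcal B_d$ to the ellipsoids such that $B\subseteq E(B)\subseteq\kappa B$ for all $B\in\mathcal B_d$.*

## 6. Lower bounds for the extension constant

We first show that extension theorems always produce increasing selections.

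**Definition 6.1.** For $R\ge1$, the *selection constant* $\tau_K(R)$ is the infimum of the numbers $\kappa$ with the following property. For every $u\in\operatorname{int}K$ there is an increasing mapping $s$ from the nonempty compact convex subsets of $[u,Ru]$ to $K$ such that
$$a\preceq s(A)\preceq\kappa\,b(A)\qquad(a\in A).\tag{13}$$

The function $\tau_K$ is nondecreasing and at least $1$.

**Proposition 6.2.** *One has $\tau_K(R)\le(n+1)\,\kappa_K((n+1)R)$. This remains true if only the cones $C=\mathbb R^N_+$, $N\geq1$, and finite sets $S$ are allowed in Definition 2.2.*

**Proof.** Fix $u$ and $\kappa>(n+1)\kappa_K((n+1)R)$. Monotonicity and (13) are closed conditions on a point of the compact product $\prod_A[0,\kappa b(A)]$. It therefore suffices to satisfy them for a finite family $\mathcal A$ of sets $A$ and a finite set $Y\subset[u,Ru]$ of points $a$.

Let $C$ be the orthant whose coordinates are indexed by the disjoint union of $Y$ and $\mathcal A$. For $a\in Y$ let $x_a$ be the indicator of $\{a\}$. For $A\in\mathcal A$ let $x_A$ be the indicator of $(A\cap Y)\cup\{A\}$. Put
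$$f(x_a):=a,\qquad f(x_A):=(n+1)b(A).$$
The values lie in $[u,(n+1)Ru]$. On pairs of distinct data points $c$ vanishes, except that $c(x_A,x_a)=1$ when $a\in A$. So $f$ is ICR on its domain, by Lemma 2.5.

Let $F$ be an extension with factor $\kappa/(n+1)$, and let $s(A)$ be its value at the indicator of $A\cap Y$. This indicator increases with $A$, lies below $x_A$, and lies above $x_a$ for $a\in A\cap Y$. The required conditions follow. □

Lower bounds for $\tau$ can be transferred from one cone to another.

**Definition 6.3.** A proper cone $K_0\subset\mathbb R^{n_0}$ is a *limit image* of $K$ if there are a linear functional $\ell$, positive on $K_0\setminus\{0\}$, and a sequence of linear mappings $\pi_\nu:\mathbb R^n\to\mathbb R^{n_0}$ such that:

1) $\ell\circ\pi_\nu$ is positive on $K\setminus\{0\}$;
2) every sequence $w_\nu\in\pi_\nu(K)$ with $\ell(w_\nu)$ bounded is bounded, and its cluster points lie in $K_0$;
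3) every point of $\operatorname{int}K_0$ belongs to $\pi_\nu(K)$ for all large $\nu$.

Given 1), conditions 2) and 3) hold whenever the bases $\pi_\nu(K)\cap\{\ell=1\}$ converge to $K_0\cap\{\ell=1\}$ in the Hausdorff metric.

**Proposition 6.4.** *If $K_0$ is a limit image of $K$, then $\tau_{K_0}(R)\le2(n_0+1)\,\tau_K((n+2)R)$.*

**Proof.** Fix $u\in\operatorname{int}K_0$ and $\kappa>\tau_K((n+2)R)$. For a nonempty compact convex set $A\subseteq[u,Ru]$ put
$$Z_\nu:=K\cap\pi_\nu^{-1}(u-K_0),\qquad A_\nu:=K\cap\pi_\nu^{-1}(A-K_0).$$
These convex sets are compact by 1), and $Z_\nu\subseteq A_\nu\subseteq RZ_\nu$. The set $Z_\nu$ contains all sufficiently small elements of $K$, so $u_\nu:=b(Z_\nu)\in\operatorname{int}K$. By Lemma 2.5, $u_\nu+A_\nu\subseteq[u_\nu,(n+2)Ru_\nu]$.

Let $s_\nu$ be an increasing selection with constant $\kappa$ for this interval, and put
$$w_\nu(A):=\pi_\nu\big(s_\nu(u_\nu+A_\nu)\big),\qquad y_\nu:=\pi_\nu\big(b(u_\nu+A_\nu)\big).$$
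Then $y_\nu\in2A-K_0\subseteq2(n_0+1)b(A)-K_0$. Both $w_\nu(A)$ and $\kappa y_\nu-w_\nu(A)$ lie in $\pi_\nu(K)$. Their values under $\ell$ are nonnegative with bounded sum, so both sequences are bounded by 2).

Let $s(A)$ be the limit of $w_\nu(A)$ along a fixed free ultrafilter. By 2), in the order of $K_0$ the mapping $s$ is increasing and $s(A)\preceq2(n_0+1)\kappa\,b(A)$. If $a\in A$, then by 3) we have $a\in\pi_\nu(A_\nu)$ for large $\nu$. Hence $w_\nu(A)-a\in\pi_\nu(K)$, and so $a\preceq s(A)$. □

We can now settle the matrix case.

**Theorem 6.5.** *Let $K=\mathbb S^d_+$, $d\ge2$, and $R\ge3$. Then $\tau_K(R)\gtrsim(\log R)^{2(d-1)}$ and*
$$\kappa_K(R)\asymp(\log R)^{2(d-1)}.$$

**Proof.** For the lower bounds we may assume that $R$ is large. Let $s$ be an increasing selection with constant $\kappa$ for $[I,RI]$. For $B\in\mathcal B_d$ with $\mathbb B\subseteq B\subseteq\sqrt{R-1}\,\mathbb B$, put
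$$Q(B):=s\big(\operatorname{conv}\{I+xx^T:x\in B\}\big).$$
This mapping is increasing, and (13) gives $h_B(y)^2\le y^TQ(B)y\le2\kappa h_B(y)^2$. By Theorem 5.2, $\sqrt{2\kappa}\gtrsim(\log R)^{d-1}$. This proves the first assertion. The second follows from Propositions 6.2 and 4.5. □

The case $d=2$ yields a dichotomy for all semialgebraic cones.

**Theorem 6.6.** *Let $K$ be a semialgebraic proper cone. Then the following statements are equivalent:*

(i) *$K$ is polyhedral.*

(ii) *$\kappa_K$ is bounded.*

(iii) *$\liminf_{R\to\infty}\kappa_K(R)/(\log R)^2=0$.*

*If they fail, then $\kappa_K(R)\gtrsim(\log R)^2$ for $R\ge3$.*

**Proof.** Proposition 2.4 gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear. Suppose that $K$ is not polyhedral. By Propositions 6.2 and 6.4 and Theorem 6.5, it suffices to show that $\mathbb S^2_+$ is a limit image of $K$.

Write $K$ as the cone over $\{1\}\times D$, where $D\subset\mathbb R^{n-1}$ is a convex body. By Klee's theorem [13], a convex body all of whose planar projections are polygons is a polytope. So $D$ has a planar projection $D'$ that is not a polygon. The set $D'$ is semialgebraic, so its boundary is a finite union of points and analytic arcs [4]. One of these arcs contains a point of nonzero curvature.

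Choose affine coordinates in which this point is the origin and $D'$ is given near it by $y\ge x^2+o(x^2)$. By convexity and compactness, there is $\varepsilon>0$ such that $y\ge\varepsilon x^2$ on $D'$. We rescale in the usual way towards the osculating conic. If $z\in D$ projects to $(x,y)$, put
$$\pi_\nu(1,z):=\begin{pmatrix}1&\nu x\\ \nu x&\nu^2y\end{pmatrix},$$
and extend $\pi_\nu$ linearly. Let $\ell$ be the trace.

Condition 1) is clear. Condition 3) holds because, when $y>x^2$, the point $(x/\nu,y/\nu^2)$ lies in $D'$ for large $\nu$.

For 2), note that every $W\in\pi_\nu(K)$ has nonnegative diagonal and satisfies $\varepsilon W_{12}^2\le W_{11}W_{22}$. Hence sequences with bounded trace are bounded. Let $W$ be a cluster point. If $W_{11}=0$, then $W_{12}=0$. If $W_{11}>0$, then along a subsequence the corresponding points $(x,y)$ tend to the origin, and $y\ge(1-o(1))x^2$ gives $\det W\ge0$. In both cases $W\in\mathbb S^2_+$. □

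It remains to show that (8) cannot be improved in general.

**Example 6.7.** Let $\mathcal I_j$ be the family of the $2^j$ closed intervals of length $3^{-j}$ in the construction of the middle-thirds Cantor set. Put $\omega_j:=2^{-j^2}$ and
$$g(t):=\sum_{j\ge1}\omega_j\sum_{I\in\mathcal I_j}\operatorname{dist}(t,I)\qquad(0\le t\le1).$$
Since $\sum_{j\ge1}2^j\omega_j<2$, the function $g$ is convex and continuous, and $0\le g<2$. Write $\langle t,y\rangle:=(1-t,t,y)$. Let $K_*\subset\mathbb R^3_+$ be the closed cone generated by the points $\langle t,y\rangle$ with $0\le t\le1$ and $y\ge g(t)$. This is a proper cone.

**Proposition 6.8.** *For all large $R$, $\log\tau_{K_*}(R)\gtrsim\sqrt{\log R}$.*

**Proof.** Let $I=[t_-,t_+]\in\mathcal I_j$. The terms of $g$ that belong to intervals not contained in $I$ are convex on $[0,1]$ and affine on $I$. Their sum therefore has an affine minorant $\ell_I$ that coincides with it on $I$. Moreover, $|\ell_I|\le2$ on $[0,1]$.

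Define linear functionals on $\mathbb R^3$ by their values at $\langle t,y\rangle$:
$$\mu=1,\qquad\psi_I^-=3^j(t-t_-),\qquad\psi_I^+=3^j(t_+-t),\qquad\varphi_I=\frac{3^j}{\omega_j}\big(y-\ell_I(t)\big).$$
Then $\psi_I^-+\psi_I^+=\mu$. For $y\ge g(t)$ we have $\varphi_I\ge3^j\operatorname{dist}(t,I)$. Hence
$$\mu,\quad\varphi_I,\quad\varphi_I+\psi_I^-,\quad\varphi_I+\psi_I^+\quad\text{are nonnegative on }K_*.\tag{14}$$
For $t\in I$, only the intervals strictly contained in $I$ contribute to $g(t)-\ell_I(t)$. Therefore
$$\varphi_I\langle t,g(t)\rangle\le\sum_{i\ge1}2^i\,\frac{\omega_{j+i}}{\omega_j}\le2\cdot4^{-j}.\tag{15}$$

Fix $m\ge1$, and let $u:=\frac14\,\omega_{2m}12^{-2m}\langle\frac12,2\rangle\in\operatorname{int}K_*$. For $I\in\mathcal I_j$ with $m\le j\le2m$ we have $\varphi_I(u)\le4^{-m}$. For these intervals, the sets
$$A_I:=u+\operatorname{conv}\{\langle t,g(t)\rangle:t\in I\}$$
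lie in $[u,R_mu]$, where $\log R_m\lesssim m^2$.

Let $s$ be an increasing selection with constant $\kappa$ for $[u,R_mu]$, and put $s_I:=s(A_I)$. By (13)–(15),
$$1\le\mu(s_I)\le2\kappa,\qquad0\le\varphi_I(s_I)\le\varepsilon:=3\kappa4^{-m}.$$

Let $j<2m$, and let $J$ and $J'$ be the right and left thirds of $I$. Then $\psi_I^-=\frac23\mu+\frac13\psi_J^-$. Since $s_J\preceq s_I$, (14) gives
$$\psi_I^-(s_I)+\varepsilon\ge(\psi_I^-+\varphi_I)(s_I)\ge(\psi_I^-+\varphi_I)(s_J)\ge\psi_I^-(s_J)\ge\tfrac23\mu(s_J)-\tfrac13\varepsilon.$$
The same estimate holds for $\psi_I^+$ and $J'$. Adding the two, we obtain
$$\mu(s_I)\ge\tfrac23\big(\mu(s_J)+\mu(s_{J'})\big)-8\kappa4^{-m}.$$

Let $\mu_j:=\min_{I\in\mathcal I_j}\mu(s_I)\geq1$. If $\kappa\le4^m/96$, then
$$\mu_j\ge\tfrac43\mu_{j+1}-\tfrac1{12}\ge\tfrac54\mu_{j+1}\qquad(m\le j<2m),$$
and so $2\kappa\ge\mu_m\ge(5/4)^m$. In either case $\kappa\ge(5/4)^m/96$. Thus $\tau_{K_*}(R_m)\ge(5/4)^m/96$. Since $\log R_m\lesssim m^2$ and $\tau_{K_*}$ is nondecreasing, the result follows. □

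This example describes the typical situation. For a convex body $D\subset\mathbb R^{n-1}$, let $K_D$ be the cone over $\{1\}\times D$. Every proper cone in $\mathbb R^n$ is linearly isomorphic to one of this form. With the Hausdorff metric, the convex bodies form a Baire space [7].

**Theorem 6.9.** *Let $n\ge3$. For all $D$ in a dense $G_\delta$ set of convex bodies in $\mathbb R^{n-1}$, and all large $R$,*
$$\log\kappa_{K_D}(R)\asymp\sqrt{\log R}.$$

**Proof.** By (8) and Propositions 6.2, 6.4 and 6.8, the conclusion holds whenever $K_*$ is a limit image of $K_D$.

Let $\ell$ be the sum of the coordinates in $\mathbb R^3$. Let $\mathcal O_\nu$ be the set of bodies $D$ for which there is a linear mapping $\pi:\mathbb R^n\to\mathbb R^3$ with two properties: $\ell\circ\pi$ is positive on $K_D\setminus\{0\}$, and the bases of $\pi(K_D)$ and $K_*$ are at Hausdorff distance less than $1/\nu$. These sets are open, and $K_*$ is a limit image of $K_D$ for every $D$ in their intersection. It remains to prove that each $\mathcal O_\nu$ is dense.

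Let $n=3$, and let $D$ be a polygon. Use as coordinates the functionals defining three consecutive facets of $K_D$, with the middle one last. Then $K_D\subseteq\mathbb R^3_+$, and $\mathbb R^2_+\times\{0\}$ is a facet of $K_D$. Put
$$G_\varepsilon:=\operatorname{diag}(1,1,\varepsilon),\qquad K_\varepsilon:=K_D\cap G_\varepsilon K_*.$$
Every interior point of $K_D$ belongs to $K_\varepsilon$ for small $\varepsilon$. Likewise, every interior point of $K_*$ belongs to $G_\varepsilon^{-1}K_\varepsilon\subseteq K_*$ for small $\varepsilon$. Hence $K_\varepsilon=K_{D_\varepsilon}$, where $D_\varepsilon\to D$, and $D_\varepsilon\in\mathcal O_\nu$ for small $\varepsilon$. Since polygons are dense, this settles the case $n=3$.

Let $n>3$, and let $p$ be the projection of $\mathbb R^{n-1}$ onto its first two coordinates. Given $D$ and a small $\varepsilon>0$, choose a planar body $D'$ within distance $\varepsilon$ of $p(D)$ that belongs to the corresponding set $\mathcal O_\nu$. The body $(D+\varepsilon\mathbb B)\cap p^{-1}(D')$ is within distance $\varepsilon$ of $D$. It projects onto $D'$, and so it belongs to $\mathcal O_\nu$. □

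We do not know whether $\kappa_K(R)$ is bounded by a power of $\log R$ for every semialgebraic proper cone $K$.
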